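# A short proof of the oracle property of hierarchically penalized Cox regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wang et al. (2009) proved that the adaptive hierarchically penalized partial likelihood has a local maximizer with the oracle property. We prove their theorem by comparing values of the criterion twice. Both comparisons rest on the fact that a concave function lies above its chords. The penalty is never differentiated, no preliminary consistency theorem is needed, and the group structure plays no part. The argument requires weaker conditions on the weights and shows that the maximizer is global. It also applies when the groups overlap.

*Some key words*: Concave penalty; Cox model; Global maximizer; Group variable selection; Oracle property; Overlapping groups.

## 1. INTRODUCTION

In the regression model of Cox (1972), a subject with covariate vector $X\in R^p$ has hazard

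$$h(t\mid X)=h_0(t)\exp(\beta'X), \tag{1}$$

where both $h_0$ and $\beta$ are unknown. When the covariates fall into groups, as genes fall into pathways, one may wish to discard whole groups and also single members of the groups that remain. Wang et al. (2009) proposed a hierarchical penalty for this purpose. Their main result, Theorem 3, states that its adaptive version has the oracle property: the zero coefficients are eventually estimated as zero, and the others are estimated as efficiently as in the true submodel.

Their proof follows the three stages of Fan & Li (2001, 2002). A second-order expansion of the likelihood and the penalty gives root-$n$ consistency, the signs of partial derivatives give sparsity, and an expansion of the penalized score equation gives normality. The required bounds on two derivatives of the penalty are then verified. Zhou & Zhu (2010) took this route for generalized linear models of growing dimension, and Huang et al. (2009, 2014) studied the closely related group bridge. A second route, used for bridge and adaptive lasso penalties, combines weak convergence of the rescaled criterion with a separate argument for exact zeros (Zou, 2006; Kinoshita & Yoshida, 2019); without convexity, it needs the rate to be established first. A third route solves the penalized problem in the true submodel and then checks optimality conditions in the full model (Fan & Lv, 2011; Bradic et al., 2011).

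In this article, we maximize the criterion over a ball whose radius is of larger order than $n^{-1/2}$ and whose centre already has the oracle distribution. Comparing a maximizer with its truncation to the true submodel gives sparsity, before any rate is known. Comparing it with the centre then shows at once that it is an interior point, that it is root-$n$ consistent and that it is asymptotically normal. By concavity, all that must be checked about the penalty is its value at the true parameter and at the coordinate unit vectors.

Each comparison has antecedents. Truncation was used, after a rate had been obtained, by Fan & Li (2001, Lemma 1), Huang et al. (2008) and Kinoshita & Yoshida (2019, Theorem 2). Comparison with the maximizer of an approximating quadratic, and its extension along rays, come from Hjort & Pollard (1993). Nishiyama (2026) also optimizes over a neighbourhood that shrinks more slowly than the estimation error. Zhang & Zhang (2012) and Ghosh et al. (2026) study global solutions for concave penalties in linear regression. Our contribution is to reverse the usual order of the argument and to derive everything needed about the penalty from one chord inequality.

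## 2. THE PENALIZED PARTIAL LIKELIHOOD

For $i=1,\ldots,n$, let $Y_i$, $\delta_i$ and $X_i$ be the follow-up time, failure indicator and covariates of subject $i$, observed under (1) on a finite interval $[0,\tau]$. The log partial likelihood

$$\ell_n(\beta)=\sum_{i=1}^n\delta_i\Big\{\beta'X_i-\log\sum_{l:\,Y_l\geqslant Y_i}\exp(\beta'X_l)\Big\}$$

is smooth and concave. Write $f_n=\ell_n/n$ and $g_n=\nabla f_n$. We study maximizers of

$$Q_n(\beta)=f_n(\beta)-P_n(\beta). \tag{2}$$

If the groups $J_1,\ldots,J_K$ partition $\{1,\ldots,p\}$, the adaptive hierarchical penalty is

$$P_n(\beta)=\lambda_n\sum_{k=1}^K\Big(\sum_{j\in J_k}w_{n,j}|\beta_j|\Big)^{1/2}, \tag{3}$$

where $\lambda_n$ and the $w_{n,j}$ are nonnegative and may be random. We allow infinite weights, with $0\times\infty=0$.

Let $|\beta|$ be the vector of absolute values of $\beta$, let $\|\beta\|$ be its Euclidean norm, and let $e_j$ be the $j$th unit vector. We call $P:R^p\to[0,\infty]$ *folded concave* if $P(\beta)=\phi(|\beta|)$, where $\phi$ is concave on $[0,\infty)^p$ and nondecreasing in each argument. Penalty (3) is of this kind, because the square root is concave and increasing. By definition, for $0\leqslant t\leqslant1$,

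$$P(\beta)\geqslant(1-t)P(x)+tP(y)\quad\text{whenever}\quad|\beta|\geqslant(1-t)|x|+t|y|\ \text{ coordinatewise}. \tag{4}$$

We record two cases of (4). All proofs are in the Appendix.

LEMMA 1. *Let $P$ be folded concave.*

*(a) If every nonzero coordinate of $x$ has absolute value at least $m>0$, then $P(\beta)\geqslant(1-\|\beta-x\|/m)P(x)$ for all $\beta$. In particular, $P$ is lower semicontinuous.*

*(b) If $|\beta_j|\leqslant1$, and $x$ is obtained from $\beta$ by setting to zero some coordinates, including the $j$th, then $P(\beta)\geqslant(1-|\beta_j|)P(x)+|\beta_j|P(e_j)$.*

## 3. ASYMPTOTIC THEORY

### 3·1. *Setting and a general result*

Let $\beta^0$ be the true parameter, with $p$ fixed, and put $\mathcal A=\{j:\beta^0_j\neq0\}$ and $\mathcal D=\{j:\beta_j^0=0\}$. Limits of random quantities are in probability unless stated otherwise.

Like Wang et al. (2009), we assume conditions (A)–(D) of Andersen & Gill (1982) throughout. We use them only through two standard facts about the unpenalized likelihood, established in the proof of Theorem 3.2 of Andersen & Gill (1982). With $I$ denoting the positive definite information matrix at $\beta^0$,

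$$n^{1/2}g_n(\beta^0)\to N(0,I)\ \text{ in distribution},\qquad\sup_{\|\beta-\beta^0\|\leqslant\epsilon_n}\|\nabla^2f_n(\beta)+I\|\to0 \tag{5}$$

for every sequence $\epsilon_n\to0$. The log partial likelihood of the true submodel is the restriction of $\ell_n$ to $\beta_{\mathcal D}=0$, so its information matrix is the principal submatrix $I_{\mathcal A}$ of $I$. An estimator $\hat\beta_n$ has the *oracle property* if

$$\mathrm{pr}(\hat\beta_{n,\mathcal D}=0)\to1,\qquad n^{1/2}(\hat\beta_{n,\mathcal A}-\beta^0_{\mathcal A})\to N(0,I_{\mathcal A}^{-1})\ \text{ in distribution}. \tag{6}$$

This includes root-$n$ consistency.

THEOREM 1. *Suppose that $P_n$ is folded concave, possibly random, and that*

$$n^{1/2}P_n(\beta^0)\to0,\qquad n^{1/2}P_n(e_j)\to\infty\quad(j\in\mathcal D). \tag{7}$$

*Then $Q_n$ attains its maximum over $R^p$ with probability tending to 1, and any maximizer $\hat\beta_n$ satisfies* (6).

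### 3·2. *The adaptive hierarchical penalty*

Let $w^{\mathcal A}_{\max}$ and $w^{\mathcal A}_{\min}$ be the largest and smallest of the $w_{n,j}$ with $j\in\mathcal A$, and likewise for $\mathcal D$. Theorem 3 of Wang et al. (2009) asserts that, for penalty (3), some local maximizer of $Q_n$ satisfies (6) if

$$\frac{n^{1/2}\lambda_nw^{\mathcal A}_{\max}}{(w^{\mathcal A}_{\min})^{1/2}}\to0,\qquad\frac{\lambda_n(w^{\mathcal A}_{\max})^2}{(w^{\mathcal A}_{\min})^{3/2}}\to0,\qquad\frac{n^{1/2}\lambda_nw^{\mathcal D}_{\min}}{(w^{\mathcal D}_{\max}+w^{\mathcal A}_{\max})^{1/2}}\to\infty. \tag{8}$$

The next theorem contains that assertion.

THEOREM 2. *Let $P_n$ be given by* (3). *Suppose that* (8) *holds or, more generally, that*

$$n\lambda_n^2w_{n,j}\to0\quad(j\in\mathcal A),\qquad n\lambda_n^2w_{n,j}\to\infty\quad(j\in\mathcal D). \tag{9}$$

*Then $Q_n$ attains its maximum over $R^p$ with probability tending to 1, and any maximizer satisfies* (6).

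The middle condition in (8) is not used. Condition (9) is the fixed-dimensional form of the condition under which Zhou & Zhu (2010, Theorem 4) obtained a local maximizer for generalized linear models. It is easy to verify for estimated weights.

COROLLARY 1. *Suppose that $\|\tilde\beta_n-\beta^0\|=O_p(n^{-\alpha})$ for some $\alpha>0$. The conclusion of Theorem 2 holds for $\lambda_n=n^{-1/2}/\log n$ and $w_{n,j}=|\tilde\beta_{n,j}|^{-\nu}$, for any $\nu>0$.*

This recovers Corollary 2 of Wang et al. (2009). The weaker condition (9) matters here, since these weights need not satisfy (8). For instance, if two zero coefficients have pilot estimates $n^{-1/2}$ and $n^{-2}$, the last ratio in (8) tends to zero.

### 3·3. *Penalties that need not be concave*

Wang et al. (2009) reach their Theorem 3 through two results on general penalties, their Theorems 1 and 2. We do not need those results, but treat them for completeness. Their hypotheses restrict the derivatives of the penalty in $\beta_{\mathcal A}$ only at $\beta^0$, whereas their Taylor expansions require control near $\beta^0$. We make that control explicit: for each fixed $M$,

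$$\sup\big\{\|\nabla_{\mathcal A}P_n(\beta)-\nabla_{\mathcal A}P_n(\beta^0)\|:\ \beta_{\mathcal D}=0,\ \|\beta-\beta^0\|\leqslant Mn^{-1/2}\big\}=o_p(n^{-1/2}). \tag{10}$$

Condition (10) holds if the second derivatives in $\beta_{\mathcal A}$ tend to zero uniformly near $\beta^0_{\mathcal A}$.

PROPOSITION 1. *Let $P_n$ be a continuous function of $|\beta|$, nondecreasing in each argument, whose restriction to $\beta_{\mathcal D}=0$ is differentiable near $\beta^0$.*

*(a) If* (10) *holds and $\nabla_{\mathcal A}P_n(\beta^0)=O_p(n^{-1/2})$, then $Q_n$ has a root-$n$ consistent local maximizer.*

*(b) Let $\hat\beta_n$ be any root-$n$ consistent local maximizer. If $j\in\mathcal D$ and $n^{1/2}\partial P_n(\hat\beta_n)/\partial|\beta_j|\to\infty$, then $\mathrm{pr}(\hat\beta_{n,j}=0)\to1$.*

*(c) If the condition in (b) holds for all $j\in\mathcal D$,* (10) *holds and $\nabla_{\mathcal A}P_n(\beta^0)=o_p(n^{-1/2})$, then $\hat\beta_n$ satisfies* (6).

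Some uniformity such as (10) is indispensable in (a) and (c).

*Example* 1. Take $p=1$, $\beta^0=1$ and

$$P_n(\beta)=\kappa_n\int_0^{|\beta|}\frac{n^2(t-1)^2}{1+n^2(t-1)^2}\,dt,$$

whose first two derivatives vanish at $\beta^0$.

Let $\kappa_n=1$. By (5), $dQ_n/d\beta\leqslant g_n(1)+O_p(n^{-1})$ uniformly for $|\beta-1|\leqslant n^{-1}$, and $dQ_n/d\beta\leqslant o_p(1)-1/2$ uniformly for $n^{-1}\leqslant|\beta-1|\leqslant n^{-1/4}$. With probability tending to $1/2$, therefore, $Q_n$ is strictly decreasing on $|\beta-1|\leqslant n^{-1/4}$. Hence no local maximizer is root-$n$ consistent.

Let $\kappa_n=n^{-1/2}$. The penalty has Lipschitz constant $n^{-1/2}$, so the proof of (a) gives a root-$n$ consistent local maximizer. By stationarity, $u_n=n^{1/2}(\hat\beta_n-1)$ satisfies $Iu_n=n^{1/2}g_n(1)-nu_n^2/(1+nu_n^2)+o_p(1)$. If (6) held, the fraction would tend to 1 and the limit of $u_n$ would have mean $-1/I$, a contradiction.

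## 4. OVERLAPPING GROUPS

Suppose now that $J_1,\ldots,J_K$ cover $\{1,\ldots,p\}$ but may intersect. Consider maximizing

$$f_n(\beta)-\sum_{k=1}^K\gamma_k-\frac{\lambda_n^2}{4}\sum_{j=1}^pw_{n,j}|\theta_j|,\qquad\beta_j=\theta_j\sum_{k:\,j\in J_k}\gamma_k, \tag{11}$$

over $\gamma\in[0,\infty)^K$ and $\theta\in R^p$. Wang et al. (2009, § 6) proposed this criterion with unit weights, but gave no asymptotic theory for it. Eliminating $\gamma$ and $\theta$ leaves an implicitly defined penalty. Theorem 1 still applies, because it asks for no derivatives.

COROLLARY 2. *Let $\lambda_n$ and the $w_{n,j}$ be positive and finite, and suppose that* (9) *holds. Then* (11) *attains its maximum with probability tending to 1, and the vector $\hat\beta_n$ given by any maximizer satisfies* (6).

## APPENDIX

### *Proofs*

We drop the subscript $n$ from $f$, $g$, $P$ and $Q$. For any $\beta$, let $\beta^*$ be the vector with $\beta^*_{\mathcal A}=\beta_{\mathcal A}$ and $\beta^*_{\mathcal D}=0$.

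*Proof of Lemma* 1. For (a), put $t=\|\beta-x\|/m$. The claim is trivial if $t\geqslant1$. Otherwise $|\beta_j|\geqslant|x_j|-tm\geqslant(1-t)|x_j|$ whenever $x_j\neq0$, so (4) applies with $y=0$. For (b), take $t=|\beta_j|$ and $y=e_j$ in (4). □

*Proof of Theorem* 1. By (5), every root-$n$ consistent sequence $\beta_n$ satisfies

$$g(\beta_n)=g(\beta^0)-I(\beta_n-\beta^0)+o_p(n^{-1/2}). \tag{A1}$$

Define $b$ by $b_{\mathcal A}=\beta^0_{\mathcal A}+I_{\mathcal A}^{-1}g_{\mathcal A}(\beta^0)$ and $b_{\mathcal D}=0$. Then $b$ satisfies (6), and (A1) gives $g(b)=O_p(n^{-1/2})$ and $g_{\mathcal A}(b)=o_p(n^{-1/2})$. Put

$$a=2P(\beta^0),\qquad d=\min\{1,\ P(e_j)\ (j\in\mathcal D)\},\qquad r=n^{-1/4}d^{1/2}.$$

Since $r$ is the geometric mean of $n^{-1/2}$ and $d$, (7) gives

$$a=o_p(n^{-1/2}),\qquad n^{-1/2}=o_p(r),\qquad r=o_p(d). \tag{A2}$$

Let $B$ be the closed ball with centre $b$ and radius $r$. As $r\leqslant n^{-1/4}$, it shrinks to $\beta^0$. Hence there are constants $m,c,C>0$ such that, with probability tending to 1, every $\beta\in B$ has $m\leqslant|\beta_j|\leqslant2|\beta_j^0|$ $(j\in\mathcal A)$ and the eigenvalues of $-\nabla^2f(\beta)$ lie in $[2c,C]$. Put $L=\|g(b)\|+Cr$. By (A2), also with probability tending to 1,

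$$p^{1/2}L+a<d,\qquad\|g(b)\|+a/m<cr. \tag{A3}$$

We work on the intersection of these events. For $\beta\in B$ we have $\|g(\beta)\|\leqslant L$ and $\beta^*\in B$. Also $P(\beta^*)\leqslant a$, by (4) with $t=1/2$ and $y=0$, because $|\beta^0|\geqslant|\beta^*|/2$. By Lemma 1(a), $Q$ is upper semicontinuous, so it attains its maximum over $B$. Let $\hat\beta$ be any point where it does.

First we compare $\hat\beta$ with $\hat\beta^*$. Suppose that $t=\max_{j\in\mathcal D}|\hat\beta_j|>0$. Since $t\leqslant r\leqslant1$, Lemma 1(b) gives $P(\hat\beta)-P(\hat\beta^*)\geqslant t(d-a)$. As $\|\hat\beta-\hat\beta^*\|\leqslant p^{1/2}t$, it follows from (A3) that

$$Q(\hat\beta)-Q(\hat\beta^*)\leqslant t(p^{1/2}L+a-d)<0,$$

which is impossible. Hence $\hat\beta_{\mathcal D}=0$.

Second, we compare $\hat\beta$ with $b$. Since $P(b)\leqslant a$, Lemma 1(a) gives

$$Q(\beta)-Q(b)\leqslant f(\beta)-f(b)+(a/m)\|\beta-b\|\qquad(\beta\in R^p). \tag{A4}$$

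Put $h=\|\hat\beta-b\|$. The vector $\hat\beta-b$ vanishes on $\mathcal D$, so Taylor's theorem for $f$ yields

$$0\leqslant Q(\hat\beta)-Q(b)\leqslant\{\|g_{\mathcal A}(b)\|+a/m\}h-ch^2.$$

Thus $h\leqslant\{\|g_{\mathcal A}(b)\|+a/m\}/c$. This bound is less than $r$, so $\hat\beta$ is a local maximizer of $Q$. It is also $o_p(n^{-1/2})$, so $\hat\beta$ inherits (6) from $b$.

Finally, the right-hand side of (A4) is concave along each ray from $b$ and vanishes at $b$. On the boundary of $B$ it is at most $r\{\|g(b)\|+a/m-cr\}<0$, so it is negative everywhere outside $B$. The maximizers of $Q$ over $B$ are therefore exactly its maximizers over $R^p$. □

*Proof of Theorem* 2. Condition (8) implies (9), because

$$(w^{\mathcal A}_{\max})^{1/2}\leqslant\frac{w^{\mathcal A}_{\max}}{(w^{\mathcal A}_{\min})^{1/2}},\qquad(w^{\mathcal D}_{\min})^{1/2}\geqslant\frac{w^{\mathcal D}_{\min}}{(w^{\mathcal D}_{\max}+w^{\mathcal A}_{\max})^{1/2}}.$$

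Condition (9) implies (7), because $P(\beta^0)\leqslant\lambda_n\sum_{j\in\mathcal A}(w_{n,j}|\beta_j^0|)^{1/2}$ and $P(e_j)=\lambda_nw_{n,j}^{1/2}$. Theorem 1 now applies. □

*Proof of Corollary* 1. Here $n\lambda_n^2w_{n,j}=\{|\tilde\beta_{n,j}|^\nu(\log n)^2\}^{-1}$. The quantity in braces tends to infinity for $j\in\mathcal A$, and is $O_p\{n^{-\alpha\nu}(\log n)^2\}=o_p(1)$ for $j\in\mathcal D$. This is (9). □

*Proof of Proposition* 1. For (a), choose $M_n\to\infty$ so slowly that $M_n\leqslant n^{1/4}$ and (10) holds with $M=M_n$. Let $\hat\beta$ maximize $Q$ over the ball with centre $\beta^0$ and radius $M_nn^{-1/2}$, and put $h=\|\hat\beta-\beta^0\|$. Monotonicity and the mean value theorem give $P(\hat\beta)\geqslant P(\hat\beta^*)\geqslant P(\beta^0)-O_p(n^{-1/2})h$. As in the second comparison above, with probability tending to 1,

$$0\leqslant Q(\hat\beta)-Q(\beta^0)\leqslant O_p(n^{-1/2})h-ch^2.$$

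Hence $h=O_p(n^{-1/2})$, and $\hat\beta$ is an interior point with probability tending to 1.

Parts (b) and (c) use stationarity, as in Wang et al. (2009). If $\hat\beta_j\neq0$, then $\partial P(\hat\beta)/\partial|\beta_j|=|g_j(\hat\beta)|$. The right-hand side is $O_p(n^{-1/2})$ by (A1), which proves (b). In (c), with probability tending to 1 we have $\hat\beta_{\mathcal D}=0$ and $g_{\mathcal A}(\hat\beta)=\nabla_{\mathcal A}P(\hat\beta)$. The latter is $o_p(n^{-1/2})$ by (10), so (A1) gives $\hat\beta-b=o_p(n^{-1/2})$. □

*Proof of Corollary* 2. Let $P(\beta)$ be the least penalty in (11) among the pairs $(\gamma,\theta)$ that represent $\beta$. The minimum is attained, since these pairs form a nonempty closed set and the penalty has compact sublevel sets. Maximizing (11) is thus equivalent to maximizing (2). Adding $\epsilon>0$ to every $\gamma_k$, and shrinking $\theta$ to keep $\beta$ fixed, raises the penalty by at most $K\epsilon$. Therefore

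$$P(\beta)=\inf_{\gamma\in(0,\infty)^K}\Big(\sum_{k=1}^K\gamma_k+\frac{\lambda_n^2}{4}\sum_{j=1}^p\frac{w_{n,j}|\beta_j|}{\sum_{k:\,j\in J_k}\gamma_k}\Big).$$

As an infimum of nondecreasing affine functions of $|\beta|$, $P$ is folded concave. Taking all the $\gamma_k$ equal and minimizing over their common value gives $P(\beta^0)\leqslant\lambda_n(K\sum_{j\in\mathcal A}w_{n,j}|\beta_j^0|)^{1/2}$. Also

$$P(e_j)\geqslant\inf_{s>0}\{s+\lambda_n^2w_{n,j}/(4s)\}=\lambda_nw_{n,j}^{1/2}.$$

Hence (9) implies (7), and Theorem 1 applies. □
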